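# The Price of Completeness for Bellman Eluder Dimension: An Exponential Lower Bound, and Additive Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Liu and Miryoosefi (2021) measure the Bellman Eluder (BE) dimension against two families of distributions: roll-ins and point masses. For roll-ins, a realizable value class $\mathcal F$ suffices for efficient learning. For point masses, their algorithm GOLF also needs an auxiliary class $\mathcal G$ containing all Bellman backups. We ask whether this class is necessary, and what it should cost.

Without it, problems with two actions, horizon $H$ and BE dimension $d$ can require $\exp(\Omega(\min\{d/\log d,\sqrt H\}))$ episodes. With it, a new algorithm has regret $\tilde O(H\sqrt{dK\log N_{\mathcal F}}+H^2d\log N_{\mathcal G})$ over $K$ episodes, where $N_{\mathcal F}$ and $N_{\mathcal G}$ are covering numbers. This removes $\mathcal G$ from the leading term of GOLF's bound. We also prove that the additive term is unavoidable, up to logarithms and powers of $H$.

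## 1 Introduction

Guarantees for reinforcement learning (RL) with function approximation usually combine two kinds of assumptions. A structural assumption limits how often the learner can be surprised. A representational assumption says what the function class can express. The basic representational assumption is *realizability*: the class contains the optimal value function. A much stronger one is *completeness*: the learner can also represent the Bellman backup of every candidate, including the wrong ones.

The BE dimension of Jin et al. (2021) is a structural measure with two incomparable forms. One tests Bellman residuals against the roll-in distributions of greedy policies. The other tests them against point masses, and is the form through which the framework captures generalized linear models and classes of low Eluder dimension. We call it the *Dirac BE dimension*.

Jin et al. show that GOLF handles both forms under completeness, and that OLIVE (Jiang et al., 2017) handles the roll-in form under realizability alone. They remark that the guarantee for OLIVE does not cover point masses. This could be a limitation of one algorithm or a property of the problems themselves, which leads to our question.

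<p align="center"><b>Does low Dirac BE dimension require completeness, and if so, what is its statistical price?</b></p>

Our answer has three parts.

- **Completeness cannot be dropped.** Realizable two-action problems of Dirac BE dimension $d$ can require $\exp(\Omega(\min\{d/\log d,\sqrt H\}))$ episodes. This holds for the Q-type and V-type dimensions simultaneously. The exponent in $d$ is optimal up to logarithmic factors.

- **The size of the auxiliary class must be paid for.** Even when completeness holds, every algorithm can be made to spend $\tilde\Omega(d\log N_{\mathcal G})$ episodes without seeing a reward. This already happens when $H$ and $\log N_{\mathcal F}$ are polylogarithmic.

- **This cost is additive.** We give an algorithm, PUTT, with regret $\tilde O(H\sqrt{dK\log N_{\mathcal F}}+H^2d\log N_{\mathcal G})$. Under the same assumptions, GOLF guarantees $\tilde O(H\sqrt{dK\log(N_{\mathcal F}N_{\mathcal G})})$. For large auxiliary classes, our bounds determine the minimax regret up to logarithms and powers of $H$.

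### 1.1 Related works

**RL with completeness.** Auxiliary classes come from batch RL (Antos et al., 2008; Chen and Jiang, 2019). The online theory has been extended to coverability (Xie et al., 2023), variance-weighted regression (Agarwal et al., 2023), decision-estimation coefficients (Liu et al., 2025) and localized Eluder dimensions (Bakhtiari et al., 2026). In the bounds of this kind known to us, the size of the class containing the backups enters the leading term.

**Hardness under realizability.** Linear $Q^\star$ alone is exponentially hard (Weisz et al., 2021; Wang et al., 2021; Weisz et al., 2022). We borrow the search on a hypercube from Weisz et al. (2022), and random termination from Wang et al. (2021).

Their instances cannot answer our question. Any $M$ MDPs that share a finite class $\mathcal F$ have an auxiliary class of size at most $M|\mathcal F|$, namely all their backups. By the guarantee for GOLF, an exponentially hard family of low BE dimension must therefore have doubly exponentially many members. Our family obtains these from hidden signs that average out, a device related to the offline construction of Foster et al. (2022). Here the signs serve to make the BE dimension small while revealing nothing.

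**Variance reduction and online learning.** PUTT uses several known tools:

- pointwise optimism (Wen and Van Roy, 2013);
- a reference value function as a control variate (Zhang et al., 2020);
- an online critic for each candidate (Agarwal and Zhang, 2022), trained here with the Prod update (Cesa-Bianchi et al., 2007);
- defensive forecasting (Vovk et al., 2005), used for moment calibration in the spirit of Gupta et al. (2022).

Calibration lets us weight observations by variance without a model of the variance; see Jia et al. (2024) for this difficulty in contextual bandits. The lower-order role of $\mathcal G$ resembles that of a nuisance class in orthogonal statistical learning (Foster and Syrgkanis, 2023).

## 2 Preliminaries

We use the episodic model of Jin et al. (2021). There are $H$ steps, each with its own states, and the initial state $s_1$ is fixed. The action set is finite. Rewards are deterministic and nonnegative, and sum to at most one. Write $x=(s,a)$, $V_f(s)=\max_a f(s,a)$, and
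$$(\mathcal T_hf)(x)=r_h(x)+\mathbb E[V_f(s_{h+1})\mid x_h=x].$$
The regret of policies $\pi^1,\dots,\pi^K$ is $\mathrm{Reg}(K)=\sum_t[V_1^\star(s_1)-V_1^{\pi^t}(s_1)]$.

The letters $c,C$ denote positive absolute constants. The notations $\tilde O,\tilde\Omega$ hide logarithms of $d,H,K,1/\epsilon,1/\delta$.

### 2.1 Function approximation

The learner knows a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions, with $f_{H+1}=0$. It may also know an auxiliary class $\mathcal G$ of the same form.

**Assumption 1 (Realizability).** $Q_h^\star\in\mathcal F_h$ for every $h$.

**Assumption 2 (Generalized completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal G_h$ for every $h$.

Let $N_{\mathcal F},N_{\mathcal G}\ge2$ bound the sup-norm covering numbers of each $\mathcal F_h$ and each $\mathcal G_h$ at radius $1/K$. Covers are subsets of the class.

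### 2.2 Dirac BE dimension

**Definition 3.** A sequence of points and functions $(x_k,\phi_k)_{k\le n}$ is *$\epsilon$-independent* if, for some $\epsilon'\ge\epsilon$,
$$\sum_{t<k}\phi_k(x_t)^2\le\epsilon'^2<\phi_k(x_k)^2\qquad\text{for all }k.$$
Let $\dim(\Phi,\epsilon)$ be the greatest length of such a sequence with all $\phi_k\in\Phi$. The *Dirac BE dimension* is
$$d_\Delta(\epsilon)=\max_h\dim\big(\{f_h-\mathcal T_hf_{h+1}:f\in\mathcal F\},\epsilon\big).$$

This is the Q-type dimension $\dim_{\rm BE}(\mathcal F,\mathcal D_\Delta,\epsilon)$ of Jin et al. The V-type dimension instead treats each residual as a function of the state, evaluated at the greedy action of $f_h$. Note that every subsequence of an independent sequence is independent.

## 3 Lower Bound

We begin with a lower bound that holds even under completeness. Letting the auxiliary class grow then gives hardness under realizability alone.

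**Theorem 4.** There is an absolute constant $C$ with the following property. Suppose $K\ge16$ and
$$H\ge C\log^2K,\qquad d\ge C\log K\log\log K,\qquad \log N\ge C\max\{1,K/d\}\log K.$$
Then there are classes $\mathcal F,\mathcal G$ and a family of two-action MDPs such that:

1. $|\mathcal F_h|\le K^C$, $|\mathcal G_h|\le N$, and every member satisfies Assumptions 1 and 2.
2. Every member has $V_1^\star(s_1)\ge1/11$, and has Q-type and V-type Dirac BE dimension at most $d$ at every scale.
3. For every algorithm there is a member on which, with probability at least $0.98$, it receives no reward in $K$ episodes.

The expected regret on that member is at least $K/15$. Moreover, a policy output after $K-1$ episodes has expected value at most $0.02$, since it could be played in episode $K$. By Markov's inequality, it is $1/25$-optimal with probability less than $1/2$. Taking $N$ large and withholding $\mathcal G$ gives the following.

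**Corollary 5.** Under Assumption 1 alone, for $d,H\ge C$, finding a $1/25$-optimal policy with probability $1/2$ can require
$$\exp\big(c\min\{d/\log d,\sqrt H\}\big)$$
episodes. This holds with two actions, $\log|\mathcal F_h|\le d$, and both Dirac BE dimensions at most $d$ at every scale.

The dependence on $d$ is nearly attained, however large $\mathcal F$ is.

**Proposition 6.** Suppose Assumption 1 holds and an integer $d\ge\max\{1,d_\Delta(\epsilon/(8H))\}$ is known. Then $(2dH/\epsilon)^{O(d)}\log(2/\delta)$ episodes suffice to find an $\epsilon$-optimal policy with probability $1-\delta$.

### 3.1 The hard instances

The parameters are a multiple $L\ge100$ of five, an integer $m\ge1$, and a bias $b\in(0,1/20]$.

**Code.** Let $\Theta\subset\{\pm1\}^L$ be a maximal set whose distinct members have inner product at most $L/50$. Maximality and Hoeffding's inequality give $|\Theta|\ge e^{L/5000}$.

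**Link function.** Put $q=L/5$ and
$$\sigma(j)=\begin{cases}\dfrac12+\dfrac{2(q-1-j)}{L},&0\le j\le q-1,\\[2mm]\dfrac{q}{2(j+1)},&q-1\le j\le L.\end{cases}$$
This function is strictly decreasing and takes values in $[1/11,1]$.

**States and actions.** At steps $2,\dots,H$ there are two absorbing states, *win* and *lose*, and *live* states
$$(w,i,z)\in\{\pm1\}^L\times[L]\times\mathbb F_2^m.$$
We call $z$ the tag. The action $a\in\{\pm1\}$ overwrites coordinate $i$ of $w$, producing $w^+$. For a live pair $x$, define
$$E_\theta=\{l:w^+_l\ne\theta_l\},\qquad j_\theta=|E_\theta|,\qquad f^\theta(x)=\sigma(j_\theta).$$
Set $f^\theta=1$ at *win* and $f^\theta=0$ at *lose*. For $h\ge2$, let $\mathcal F_h=\{f^\theta:\theta\in\Theta\}$.

From $s_1$, both actions lead to a uniformly random live state. The class $\mathcal F_1$ contains only the constant $\mathbb E V_{f^\theta}(s_2)$, which does not depend on $\theta$.

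**Dynamics.** An instance is indexed by $(\theta^\star,\xi)\in\Theta\times\mathbb F_2^m$. Abbreviate $E_\star=E_{\theta^\star}$ and $j_\star=j_{\theta^\star}$. The only rewards are $r_H=f^{\theta^\star}$.

A live state is *revealing* if it is at step $H$ or if $|\langle w,\theta^\star\rangle|>L/5$. From a revealing state before step $H$, the process moves to *win* with probability $f^{\theta^\star}(x)$ and otherwise to *lose*.

From any other live state, draw $l\in\{0,\dots,L\}$ with probability
$$\frac{1+y\tau_l}{L+1},\qquad\text{where}\quad y=b(-1)^{\langle \xi,z\rangle},\quad \tau_l=\mathbf 1\{l\in E_\star\cup\{0\}\}-\frac{j_\star+1}{L+1}.\tag{1}$$
If $l=0$, move to *lose*. Otherwise move to $(w^+,l,z')$ with a fresh uniform tag $z'$. Since $\sum_l\tau_l=0$ and $|\tau_l|\le1$, formula (1) defines a distribution for every $y\in[-1,1]$.

Finally, let $\mathcal G_h$ contain the backups of $\mathcal F_{h+1}$ in all instances. Then $|\mathcal G_h|\le2^{2L+m}$.

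### 3.2 Key ideas in proving Theorem 4

The full proof is in Appendix A.

**Step 1: Hide the target.** When $y=0$, the function $f^\theta$ satisfies the Bellman equation at non-revealing states unless $w^+$ is close to $\theta$. The transitions carry no information, so the learner must find a revealing state by chance.

**Step 2: Make the dimension small.** The tilt in (1) preserves the Bellman equation for $\theta^\star$. It gives every other candidate a residual of magnitude $\Omega(b/L)$ at every non-revealing live pair. A residual can then no longer be negligible at many points and large at the next.

**Step 3: Hide the tilt.** The sign of the tilt is an unknown parity of the tag. Distinguishing it from no tilt takes order $m/b^2$ samples, which is order $d\log N$.

## 4 Algorithm PUTT

GOLF tests a candidate by searching $\mathcal G$ for a function that better fits its noisy Bellman targets. Since the search can overfit, the test must allow a slack of order $\log N_{\mathcal G}$ in the total squared residual. Our algorithm, **P**ointwise **U**pper envelope with **T**rained **T**ests, trains each test online instead. The training uses *differences* between the temporal-difference errors of two candidates, and these differences shrink as learning proceeds.

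Let $F_h\subseteq\mathcal F_h$ and $G_h\subseteq\mathcal G_h$ be minimal $1/K$-covers, and let $F=\prod_hF_h$. Define
$$\iota_{\mathcal F}=\log\frac{N_{\mathcal F}HK}{\delta},\qquad \iota=\log\frac{N_{\mathcal F}N_{\mathcal G}HK}{\delta},\qquad v_0=\frac{\iota_{\mathcal F}}{\iota},\qquad\beta=C\iota.$$
Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

**Algorithm 1 (PUTT).** Initialize $\mathcal B^0=F$. For episodes $t=1,\dots,K$, do the following. Lines 2–4 are performed separately for each step $h$, whose index we suppress.

1. **Play** $\pi_h^t(s)\in\arg\max_a\max_{f\in\mathcal B^{t-1}}f_h(s,a)$.

2. **Forecast.** Let $x_t=(s_h^t,a_h^t)$. Compute $v_t\in[v_0,2]$ from $x_t$ and earlier episodes by the rule below. For $\psi\in\Psi:=F_h-G_h$, set $u_t(\psi)=\mathrm{clip}(\psi(x_t)/v_t)$.

3. **Choose tests.** For $f,f'\in F$, let $\bar u_t(f,f')$ be the average of $u_t(f_h-g)$ over $g\in G_h$, with weights proportional to
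$$\prod_{i<t}\Big(1+\tfrac1{100}J_i\big(u_i(f_h-g)\big)\Big),\qquad J_i(u)=uD_i(f,f')-\tfrac14v_iu^2.$$

4. **Record**
$$Z_t(f)=f_h(x_t)-r_h^t-V_{f_{h+1}}(s_{h+1}^t),\qquad D_t(f,f')=Z_t(f)-Z_t(f'),$$
$$Y_t=\tfrac14\max_{f,f'\in\mathcal B^{t-1}}D_t(f,f')^2.$$

5. **Update.** Let $\mathcal B^t$ consist of those $f\in\mathcal B^{t-1}$ for which, at every step and for every $f'\in F$,
$$S_t(f,f'):=\sum_{i\le t}\Big[\bar u_i(f,f')Z_i(f)-\tfrac18v_i\bar u_i(f,f')^2\Big]\le\beta.$$
If no candidate qualifies, keep $\mathcal B^t=\mathcal B^{t-1}$.

Observe that $|Z_t|\le2$, $|D_t|\le2$ and $Y_t\in[0,1]$.

**The forecasting rule.** For $p\in[0,1]$ and $\psi\in\Psi$, let $\alpha_{t,\psi}(p)=\mathrm{clip}(\psi(x_t)/(v_0+p))^2$. Add one more index $\bot$, with $\alpha_{t,\bot}\equiv-1$. Define
$$W_{t,j}=\prod_{i<t}\Big(1+\tfrac14\alpha_{i,j}(p_i)(Y_i-p_i)\Big),\qquad \Gamma_t(p)=\sum_{j\in\Psi\cup\{\bot\}}W_{t,j}\,\alpha_{t,j}(p).$$
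The function $\Gamma_t$ is continuous. Let $p_t$ be its smallest root in $[0,1]$ if it has one. Otherwise let $p_t=1$ if $\Gamma_t>0$, and $p_t=0$ if $\Gamma_t<0$. Set $v_t=v_0+p_t$.

Like GOLF, PUTT is not computationally efficient in general.

### 4.1 Theoretical guarantees

**Theorem 7 (Regret of PUTT).** Suppose Assumptions 1 and 2 hold, $K\ge3$, and $d=\max\{1,d_\Delta(1/\sqrt K)\}$. If the absolute constant in $\beta$ is large enough, then with probability at least $1-\delta$,
$$\mathrm{Reg}(K)=O\Big(H\sqrt{dK\,\iota_{\mathcal F}\log K}+H^2d\,\iota\log^2K\Big).$$

Regret is at most $K$, and $\min\{K,a\}\le\sqrt{Ka}$ for every $a\ge0$. The bound therefore simplifies to $\tilde O(H\sqrt{dK\log N_{\mathcal F}}+H^2d\log N_{\mathcal G})$. For the same reason, it never exceeds GOLF's Dirac bound by more than logarithmic factors.

The size of $\mathcal F$ can be removed from the bound, which gives a minimax rate.

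**Corollary 8 (Minimax regret).** Let $K\ge16$, $H\ge C\log^2K$ and $\log N\ge d\ge C\log K\log\log K$. Consider all problems satisfying Assumptions 1 and 2 with $d_\Delta(1/(2K))\le d$ and $|\mathcal G_h|\le N$, with no restriction on the size of $\mathcal F$. Their minimax expected regret is
$$\tilde\Omega\big(\min\{K,\ d\sqrt K+d\log N\}\big)\qquad\text{and}\qquad\tilde O\big(\min\{K,\ Hd\sqrt K+H^2d\log N\}\big).$$

### 4.2 Key ideas in proving Theorem 7

The full proof is in Appendix B.

**Step 1: Separate two sources of noise.** Each test weight is fixed before the next state is seen. Hence the noise in the temporal-difference error of $Q^\star$ needs a union bound only over $F$. The class $G$ meets only the differences $D_t$, whose second moments are calibrated against $v_t$.

**Step 2: Obtain a weighted confidence set.** Every surviving residual $\phi$ satisfies
$$\sum_t\min\{\phi(x_t)^2/v_t,\ |\phi(x_t)|\}=O(\iota).$$
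An Eluder argument then bounds the cumulative residual at one step by $\tilde O\big(\sqrt{d\iota\sum_tv_t}+d\iota\big)$.

**Step 3: Bound the forecasts by the residuals.** Under pointwise optimism, the disagreement between survivors is bounded by their future residuals. Thus $\sum_tv_t=O(Kv_0+R+\iota)$, where $R$ is the total residual. Since $\iota v_0=\iota_{\mathcal F}$, solving for $R$ leaves $\mathcal G$ only in the additive term.

## 5 Conclusion

The two forms of BE dimension differ in whether they need completeness. Low roll-in dimension suffices with realizability, while low Dirac dimension does not. An auxiliary class restores tractability at an additive cost of order $d\log N_{\mathcal G}$, and this cost is necessary. Our bounds do not determine the sharp dependence on $H$.

## A Proofs for the Lower Bound

### A.1 The Bellman residuals

Let $\kappa_j=\sigma(j-1)-\sigma(j)$ for $j\ge1$, and let $\kappa_0=2/L$. Direct calculation gives
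$$\frac1{10(L+1)}\le\kappa_j\le\frac3L,\qquad \kappa_j=\frac2L\ \ (j<q),\qquad\kappa_q\ge\frac2L,\qquad j\kappa_j=\sigma(j)\ \ (j\ge q).\tag{2}$$

**Lemma 9.** Let $x$ be a live pair whose state is not revealing, and let $\rho_\theta=f^\theta(x)-\mathcal T_hf^\theta(x)$. Then $\rho_{\theta^\star}=0$. For $\theta\ne\theta^\star$,
$$\frac{b}{275(L+1)}\le|\rho_\theta|\le\frac12\min_{j'\ne j_\theta}|\sigma(j')-\sigma(j_\theta)|.$$

*Proof.* Write $j=j_\theta$. After index $l\ge1$ is drawn, the greedy value of $f^\theta$ is $\sigma(j)+\kappa_j\mathbf 1\{l\in E_\theta\}$. After $l=0$ it is zero. Also, $\tau_l=\tau_0-\mathbf 1\{l\notin E_\star\}$ for $l\ge1$. Therefore
$$\begin{aligned}(L+1)\rho_\theta&=(1+y\tau_0)\sigma(j)-\kappa_j\sum_{l\in E_\theta}(1+y\tau_l)\\&=(1+y\tau_0)\big(\sigma(j)-j\kappa_j\big)+y\kappa_j|E_\theta\setminus E_\star|.\end{aligned}\tag{3}$$
Since the state is not revealing, $0.4L-1\le j_\star\le0.6L+1$. In particular $j_\star\ge q$, so both terms vanish when $\theta=\theta^\star$. Now let $\theta\ne\theta^\star$.

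Suppose $j\ge q$. The first term of (3) vanishes. The two codewords differ in at least $0.49L$ coordinates, so
$$|E_\theta\setminus E_\star|=\tfrac12\big(|E_\theta\triangle E_\star|+j-j_\star\big)\ge\tfrac12(0.09L-1)\ge L/25.$$
Since $\kappa_j=\sigma(j)/j$ and $\sigma(j)\in[1/11,1/2]$, we get $(L+1)|\rho_\theta|\in[b/275,\,b/2]$. The claim follows from (2) and $b\le1/20$.

Suppose $j<q$. Then $\sigma(j)-j\kappa_j\in[0.1,0.9]$, and the last term of (3) has magnitude at most $0.02$. Hence $(L+1)\rho_\theta\in[0.07,1]$. The gaps of $\sigma$ adjacent to $j$ are at least $2/L$, which proves the claim. ∎

At revealing and absorbing states, every backup equals $f^{\theta^\star}$. Together with Lemma 9, this shows that $Q_h^\star=f^{\theta^\star}$ for $h\ge2$. Thus Assumption 1 holds and $V_1^\star(s_1)\ge1/11$. Assumption 2 holds by the definition of $\mathcal G$.

### A.2 The BE dimension

We use the standard determinant argument (Russo and Van Roy, 2013). Integrality makes the bound independent of the scale.

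**Lemma 10.** Let $X_k,U_k\in\{-1,0,1\}^D$ for $k\le n$, where $D\ge2$, and put $\ell_{kt}=\langle U_k,X_t\rangle$. Suppose $\ell_{kk}\ne0$ and $\sum_{t<k}\ell_{kt}^2\le C\ell_{kk}^2$ for every $k$. Then $n=O(D\log D)$.

*Proof.* Let $\Sigma_k=I/D+\sum_{t<k}X_tX_t^\top$. Since $\ell_{kk}^2\ge1$, we have $\|U_k\|_{\Sigma_k}^2\le(1+C)\ell_{kk}^2$. Cauchy–Schwarz gives $\|X_k\|^2_{\Sigma_k^{-1}}\ge1/(1+C)$. The matrix determinant lemma and the AM–GM inequality then give
$$\Big(1+\frac1{1+C}\Big)^n\le\det(D\Sigma_{n+1})\le(1+nD)^D.$$
Taking logarithms proves the lemma. ∎

**Lemma 11.** In every instance, both Dirac BE dimensions are at most $C_0(L\log L+b^{-2})$ at every scale, for an absolute constant $C_0$.

*Proof.* Residuals vanish at step 1 and at absorbing states. So consider an independent sequence $(x_k,\phi_k)$ of live points at one step, where $\phi_k=f^{\theta_k}-\mathcal T_hf^{\theta_k'}$. Divide its indices into three groups:

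- (I) $x_k$ is revealing. On revealing points the backup does not depend on $\theta'_k$, so within this group we may set $\theta_k'=\theta^\star$. This case includes step $H$.
- (II) $x_k$ is not revealing and $\theta_k'=\theta^\star$.
- (III) $x_k$ is not revealing and $\theta'_k\ne\theta^\star$.

For $k,t$ in the same group, let $\ell_{kt}=j_{\theta_k'}-j_{\theta_k}$, evaluated at $x_t$. For the V-type, evaluate it using the greedy action of $f^{\theta_k}$, which writes coordinate $i$ of $\theta_k$.

Put $U=(\theta_k-\theta_k')/2$. For the Q-type, $\ell_{kt}=\langle U,w^+\rangle$. For the V-type, $\ell_{kt}=\sum_{l\ne i}U_lw_l+|U_i|$. In both cases, $\ell_{kt}$ is an inner product of two vectors in $\{-1,0,1\}^{2L}$, one depending only on $k$ and the other only on $t$.

In groups I and II, $\phi_k(x_t)=\sigma(j_{\theta_k})-\sigma(j_\star)$. By (2),
$$c|\ell_{kt}|\le L|\phi_k(x_t)|\le C|\ell_{kt}|.$$
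Lemma 10 bounds the size of each of these groups by $O(L\log L)$.

In group III, $\phi_k(x_t)=\sigma(j_{\theta_k})-\sigma(j_{\theta'_k})+\rho_{\theta'_k}$. By Lemma 9, the last term can cancel at most half of a nonzero difference between the first two. Hence
$$c\,(b+|\ell_{kt}|)\le L|\phi_k(x_t)|\le C\,(1+|\ell_{kt}|).$$
Lemma 10 again bounds the number of indices with $\ell_{kk}\ne0$. If $\ell_{kk}=0$ and $k$ has $n$ predecessors in the group, independence gives $nc^2b^2<C^2$. So there are $O(b^{-2})$ such indices. ∎

### A.3 Proof of Theorem 4

**Few codewords make a given state revealing.** Suppose $n'$ codewords satisfy $\langle w,\theta\rangle>L/5$. Applying Cauchy–Schwarz to their sum gives
$$n'^2L^2/25\le L\,(n'L+n'^2L/50),$$
so $n'\le50$. The same holds for $-w$. Thus a live state before step $H$ is revealing for at most 100 choices of $\theta^\star$.

**The parity is hidden.** Let $n=\lfloor m/(4b^2)\rfloor$. Let $P_\xi$ be the law of $n$ independent pairs $(z,y')$, where $z$ is uniform and $y'\in\{\pm1\}$ has conditional mean $b(-1)^{\langle\xi,z\rangle}$. Let $\bar P$ be the average of $P_\xi$ over $\xi$, and let $P_0$ be the uniform law. Orthogonality of characters gives
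$$\chi^2(\bar P\,\|\,P_0)=2^{-m}\big((1+b^2)^n-1\big)\le2^{-m}e^{m/4}.$$
Hence $\mathrm{TV}(\bar P,P_0)\le\frac12e^{-m/5}$.

**Simulation.** Draw $(\theta^\star,\xi)$ uniformly. Let $\mathcal E$ be the event that, within $K$ episodes, the algorithm visits a revealing state or makes more than $n$ visits to live states. No reward is received unless $\mathcal E$ occurs.

Given $\theta^\star$, we can simulate the interaction until $\mathcal E$ using $n$ pairs. At each live visit, take a new pair, show $z$ as the tag, and use $y'$ in place of $y$ in (1). Since (1) is affine in $y$, pairs from $P_\xi$ reproduce the true instance.

Pairs from $P_0$ instead reproduce a null process in which every index $l$ is uniform. This process does not depend on $\theta^\star$. It makes at most $L+1$ live visits per episode in expectation, and is live at step $H$ with probability $(L/(L+1))^{H-2}$. Therefore
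$$\Pr(\mathcal E)\le Ke^{-\frac{H-2}{L+1}}+100K(L+1)e^{-L/5000}+\frac{K(L+1)}n+\frac12e^{-m/5}.\tag{4}$$

**Parameters.** Choose
$$L=5\lceil C_1\log K\rceil,\qquad m=\lfloor\tfrac12\log_2N\rfloor,\qquad b^2=2C_0/d.$$
Take $C_1$ large, and then take the constant $C$ in the theorem large. The hypotheses give $b\le1/20$, $m\ge2L$ and $C_0L\log L\le d/2$. They also make each term of (4) at most $0.005$.

It follows that $|\mathcal F_h|\le2^L\le K^C$ and $|\mathcal G_h|\le2^{2m}\le N$. Lemma 11 bounds both dimensions by $d$. Finally, some instance has $\Pr(\mathcal E)\le0.02$. ∎

## B Proofs for PUTT

Fix $\bar f\in F$ with $\|\bar f_h-Q_h^\star\|_\infty\le1/K$ for every $h$. Apart from its size, we use only two properties of $F$: it is a subset of $\mathcal F$, and it contains such an $\bar f$.

We may assume $\iota\le K$, since otherwise Theorem 7 is trivial. Then $v_0\ge1/K$. At a fixed step, write $\phi_f=f_h-\mathcal T_hf_{h+1}$. We have $|\phi_f|\le1$ and $|\phi_{\bar f}|\le2/K$. Define
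$$\Lambda_v(y)=\min\{y^2/v,\,|y|\}.$$
This function is 2-Lipschitz in $y$. For $u=\mathrm{clip}(y/v)$ it satisfies $vu^2\le uy=\Lambda_v(y)$. We repeatedly use
$$e^{y-y^2}\le1+y\qquad\text{for }|y|\le1/2.\tag{5}$$

### B.1 Concentration and calibration

**Lemma 12.** Let $X_t$ be adapted random variables with conditional means $\mu_t$ and $|X_t|\le1/(2\eta)$. With probability at least $1-2e^{-\lambda}$, for all $k$,
$$\Big|\sum_{t\le k}(X_t-\mu_t)\Big|\le\eta\sum_{t\le k}X_t^2+\lambda/\eta.$$

*Proof.* By (5), the conditional mean of $\exp(\pm\eta(X_t-\mu_t)-\eta^2X_t^2)$ is at most $(1\pm\eta\mu_t)e^{\mp\eta\mu_t}\le1$. Apply Ville's maximal inequality to the two product supermartingales. ∎

**Lemma 13.** On every run, for all $k$ and $\psi\in\Psi$,
$$\sum_{t\le k}u_t(\psi)^2Y_t\le2\sum_{t\le k}u_t(\psi)^2v_t+O(\iota),\qquad\sum_{t\le k}v_t\le kv_0+2\sum_{t\le k}Y_t+O(\iota).$$

*Proof.* The choice of $p_t$ ensures $\Gamma_t(p_t)(Y_t-p_t)\le0$. Hence $\sum_jW_{t,j}$ never increases, and $\log W_{t,j}\le\log(|\Psi|+1)=O(\iota)$.

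Write $\alpha_t=\alpha_{t,j}(p_t)$. Using (5) and $\alpha_t^2(Y_t-p_t)^2\le|\alpha_t|(Y_t+p_t)$, we obtain
$$\sum_{t\le k}\Big[\tfrac14\alpha_t(Y_t-p_t)-\tfrac1{16}|\alpha_t|(Y_t+p_t)\Big]\le O(\iota).$$
For $j=\psi$, this reads $\sum_tu_t(\psi)^2(3Y_t-5p_t)\le O(\iota)$. For $j=\bot$, it reads $\sum_t(3p_t-5Y_t)\le O(\iota)$. Both claims follow from $v_t=v_0+p_t$. ∎

### B.2 The confidence sets

**Lemma 14.** With probability at least $1-\delta/2$, for all $k\le K$ we have $\bar f\in\mathcal B^k$, and every $f\in\mathcal B^k$ satisfies, at every step,
$$\sum_{t\le k}\Lambda_{v_t}(\phi_f(x_t))=O(\iota).\tag{6}$$

*Proof.* All sums are over $t\le k$. Conditional means are taken given the history up to and including $x_t$. This history determines $v_t$, $u_t$ and $\bar u_t$.

*Survival of $\bar f$.* Apply Lemma 12 to $X_t=\bar u_t(f,f')Z_t(\bar f)$ with $\eta=v_0/32$. The conditional means have magnitude at most $2/K$.

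The weight $\bar u_t(f,f')$ depends only on components $h$ and $h+1$ of $f$ and $f'$. So there are at most $HN_{\mathcal F}^4$ sequences, and $\lambda=O(\iota_{\mathcal F})$ suffices for a union bound. Since $\iota_{\mathcal F}/v_0=\iota$, with probability at least $1-\delta/4$, for all $h,k,f,f'$,
$$\Big|\sum\bar u_t(f,f')Z_t(\bar f)\Big|\le\tfrac18\sum v_t\bar u_t(f,f')^2+O(\iota).\tag{7}$$
For a large enough constant in $\beta$, this gives $S_k(\bar f,f')\le\beta$. Hence $\bar f$ is never removed, and the fallback in Line 5 is never used.

*The correct auxiliary function has large gain.* For each $f$, fix $g\in G_h$ within $1/K$ of $\mathcal T_hf_{h+1}$. Put
$$\psi=f_h-g,\qquad u_t=u_t(\psi),\qquad D_t=D_t(f,\bar f),\qquad A=\sum\Lambda_{v_t}(\psi(x_t)).$$
The conditional mean of $D_t$ is $\phi_f(x_t)-\phi_{\bar f}(x_t)$, which is within $3/K$ of $\psi(x_t)$. Apply Lemma 12 to $u_tD_t$ with $\eta=1/100$. With probability at least $1-\delta/4$, for all $h,k,f$,
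$$\sum u_tD_t\ge A-\tfrac1{100}\sum u_t^2D_t^2-O(\iota).$$

Now let $f\in\mathcal B^k$. Both $f$ and $\bar f$ belong to all earlier confidence sets, so $D_t^2\le4Y_t$. Lemma 13 and $\sum v_tu_t^2\le A$ give $\sum u_t^2D_t^2\le8A+O(\iota)$. Let $J_t$ be the gain function of the pair $(f,\bar f)$. Since $v_t\le2$, we have $J_t(u_t)^2\le2u_t^2D_t^2+\frac14v_tu_t^2$. Consequently,
$$\sum J_t(u_t)\ge0.67A-O(\iota),\qquad\sum J_t(u_t)^2\le17A+O(\iota).$$

*The trained test has large gain.* Write $\bar u_t=\bar u_t(f,\bar f)$. By concavity of $J_t$, the total weight in Line 3 is multiplied in round $t$ by at most $\exp(J_t(\bar u_t)/100)$. It starts at $|G_h|$ and is always at least the weight of $g$. By (5),
$$\sum J_t(\bar u_t)\ge\sum J_t(u_t)-\tfrac1{100}\sum J_t(u_t)^2-100\log|G_h|\ge A/2-O(\iota).$$
Combining this with (7),
$$\beta\ge S_k(f,\bar f)=\sum J_t(\bar u_t)+\sum\Big[\bar u_tZ_t(\bar f)+\tfrac18v_t\bar u_t^2\Big]\ge A/2-O(\iota).$$
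Thus $A=O(\iota)$. Replacing $\psi$ by $\phi_f$ changes $A$ by at most 2, which proves (6). ∎

### B.3 Summing the residuals

Define $e_{t,h}(x)=\max_{f\in\mathcal B^{t-1}}|f_h(x)-\mathcal T_hf_{h+1}(x)|$. The next proof adapts the counting argument of Russo and Van Roy (2013).

**Lemma 15.** On the event of Lemma 14, at every step $h$,
$$\sum_{t\le K}e_{t,h}(x_t)=O\Big(\sqrt K+\sqrt{d\iota\log K\textstyle\sum_{t\le K}v_t}+d\iota\log^2K\Big).$$

*Proof.* Partition the episodes into $O(\log K)$ groups according to the dyadic interval $(v/2,v]$ containing $v_t$. Fix one group, of size $n\ge1$, and a threshold $\epsilon\in[K^{-1/2},1]$. Let $\phi_k$ be a residual attaining $e_{k,h}(x_k)$.

Process in order the episodes of the group with $|\phi_k(x_k)|>\epsilon$. Append $k$ to the first list on which $\sum_t\phi_k(x_t)^2\le\epsilon^2$, opening a new list if there is none. Each list is $\epsilon$-independent, so it has at most $d$ members.

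The map $z\mapsto\min\{z/v,\sqrt z\}$ is increasing and subadditive. Hence every list that $k$ skips contributes at least $\Lambda_v(\epsilon)$ to the sum (6) for $\phi_k$. There are therefore $O(\iota(v/\epsilon^2+1/\epsilon))$ lists, and $O(d\iota(v/\epsilon^2+1/\epsilon))$ episodes of the group exceed the threshold.

Integrate this count from $\epsilon_0=K^{-1/2}+\sqrt{d\iota v/n}$ to one, omitting the integral if $\epsilon_0\geq 1$. The group contributes at most
$$n\epsilon_0+O(d\iota v/\epsilon_0+d\iota\log K)=O\big(n/\sqrt K+\sqrt{d\iota vn}+d\iota\log K\big).$$
Finally, $vn$ is at most twice the sum of $v_t$ over the group. Summing over groups by Cauchy–Schwarz proves the lemma. ∎

### B.4 Proof of Theorem 7

**Step 1. Pointwise optimism controls all survivors.** Fix an episode $t$ and write $\pi=\pi^t$. Let
$$U_h(x)=\mathbb E_\pi\Big[\sum_{j\ge h}e_{t,j}(s_j,a_j)\,\Big|\,(s_h,a_h)=x\Big],\qquad U_{H+1}=0.$$
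We claim that every $f\in\mathcal B^{t-1}$ satisfies
$$|f_h(x)-Q_h^\pi(x)|\le U_h(x),\qquad|V_{f_h}(s)-V_h^\pi(s)|\le U_h(s,\pi_h(s)).\tag{8}$$
Use backward induction on $h$. The first inequality at step $h$ follows from the second at step $h+1$ and the definition of $e_{t,h}$. The second follows from the first because
$$f_h(s,\pi_h(s))\le V_{f_h}(s)\le\max_{f'\in\mathcal B^{t-1}}f'_h(s,\pi_h(s)).$$

Put $R_t=U_1(s_1,\pi_1(s_1))$ and $R=\sum_tR_t$. On the event of Lemma 14, applying (8) to $\bar f$ gives
$$\mathrm{Reg}(K)\le R+1.$$

**Step 2. Bounding the forecasts.** Since $|D_t|\le2$, inequality (8) gives
$$Y_t\le U_h(s_h^t,a_h^t)+U_{h+1}(s_{h+1}^t,a_{h+1}^t).$$
Given the earlier episodes, $Y_t$ therefore has mean at most $2R_t$.

At each step, apply Lemma 12 with $\eta=1/2$ to $Y_t$ and to $e_{t,h}(x_t)$, conditioning on earlier episodes. Both variables lie in $[0,1]$, so each is at least its own square. With probability at least $1-\delta/2$,
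$$\sum_tY_t\le4R+O(\iota)\ \text{ at every step},\qquad R\le\tfrac32\sum_{h,t}e_{t,h}(s_h^t,a_h^t)+O(H\iota).$$
Lemma 13 then gives $\sum_tv_t\le Kv_0+8R+O(\iota)$ at every step.

**Step 3. Solving for $R$.** Substitute this bound into Lemma 15 and use $\iota v_0=\iota_{\mathcal F}$:
$$R\le CH\sqrt{dK\iota_{\mathcal F}\log K}+CH\sqrt{d\iota R\log K}+CHd\iota\log^2K.$$
The middle term is at most $R/2+O(H^2d\iota\log K)$. Rearranging proves the theorem. ∎

## C Proofs for Value Classes of Arbitrary Size

Jin et al. (2021) bound the covering number of kernel classes by their Eluder dimension, and Hanneke (2024) relates Eluder dimension to cardinality. We need a version that assumes small dimension only around the unknown $Q^\star$.

**Lemma 16.** Suppose Assumption 1 holds and $d_\Delta(\omega)\le d$ for an integer $d\ge1$. From $\mathcal F,d,\omega$ alone, one can construct sets $F_h\subseteq\mathcal F_h$ of size at most $\lceil\sqrt d/\omega\rceil^d$, each containing a function within $2\omega$ of $Q_h^\star$.

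*Proof.* Let $\mathcal F_h^\circ=\{g\in\mathcal F_h:\dim(\mathcal F_h-g,\omega)\le d\}$. This set contains $Q_h^\star$, because every $f_h-Q_h^\star=f_h-\mathcal T_hQ_{h+1}^\star$ is a residual of the product class $\mathcal F$.

Partition $[0,1]$ into $\lceil\sqrt d/\omega\rceil$ equal intervals, and build a tree of nonempty subsets with root $\mathcal F_h^\circ$. A node of diameter at most $2\omega$ is a leaf. At any other node, choose a point where two members differ by more than $2\omega$. Split the node according to the interval containing each member's value at that point.

Suppose a node at depth $d$ is not a leaf. Take $g$ in it, and let $x_1,\dots,x_{d+1}$ be the points chosen along its path. The node at depth $k-1$ contains some $f_k$ with $|f_k(x_k)-g(x_k)|>\omega$. This function is within $\omega/\sqrt d$ of $g$ at all earlier points. So $(x_k,f_k-g)_{k\le d+1}$ is $\omega$-independent, contradicting $g\in\mathcal F_h^\circ$.

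The tree thus has depth at most $d$. Let $F_h$ contain one function from each leaf. ∎

### C.1 Proof of Proposition 6

Apply Lemma 16 with $\omega=\epsilon/(8H)$. Let $M$ be its bound on $|F_h|$, and let $\bar f$ be the resulting approximation of $Q^\star$. We eliminate consecutive pairs, following Du et al. (2024).

Among the $f\in\prod_hF_h$ containing no forbidden pair, choose one maximizing $V_{f_1}(s_1)$. Run its greedy policy $\pi$, and estimate each $\mathbb E_\pi[f_h-\mathcal T_hf_{h+1}]$ to accuracy $\omega$. If some estimate exceeds $5\omega$, forbid $(f_h,f_{h+1})$ at that step and repeat. Otherwise output $\pi$.

There are at most $HM^2+1$ rounds. By Hoeffding's inequality, $O(\omega^{-2}\log(HM/\delta))$ episodes per round make all estimates accurate with probability $1-\delta$. The residuals of $\bar f$ are at most $4\omega$, so none of its pairs is forbidden. At termination, telescoping gives
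$$V_1^\star(s_1)-V_1^\pi(s_1)\le2\omega+\sum_h\mathbb E_\pi[f_h-\mathcal T_hf_{h+1}]\le2\omega+6H\omega\le\epsilon.\qquad∎$$

### C.2 Proof of Corollary 8

**Upper bound.** Run PUTT with $\delta=1/K$, using the sets from Lemma 16 with $\omega=1/(2K)$. They have the two properties required in Appendix B, and $\log|F_h|=\tilde O(d)$. Theorem 7 gives the claim.

**The term $d\log N$.** Apply Theorem 4 with $K'=\min\{K,\lfloor cd\log N/\log K\rfloor\}$. Regret is nondecreasing, so it is at least $K'/15$ in expectation.

**The term $d\sqrt K$.** This is the usual linear bandit argument (see Dani et al., 2008). Let $n=\lfloor\min\{\sqrt K,\ cd/\log d\}\rfloor$. At step 1, action $a\in\{\pm1\}^n$ leads to *win* with probability
$$\frac12+\frac{\langle a,\theta\rangle}{8\sqrt K},$$
and otherwise to *lose*, where $\theta\in\{\pm1\}^n$ is uniform. Let $\mathcal F_1=\mathcal G_1$ consist of these $2^n\le N$ functions. At later steps, both classes contain only the indicator of *win*. Lemma 10 bounds the dimension by $d$.

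All winning probabilities lie in $[3/8,5/8]$. Flipping one coordinate of $\theta$ therefore gives a law of the interaction within relative entropy $4/15$ of the original. By Pinsker's inequality, each coordinate of each action is wrong with probability at least $1/4$. A wrong coordinate costs $1/(4\sqrt K)$, so the expected regret is at least $n\sqrt K/16$.

Taking the larger of the two lower bounds completes the proof. ∎
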